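\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
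\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Velocity Estimation from Markov Trajectories\\Without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kumar2026conditional} bound the error of a flow-matching velocity
fitted to one source and one target Markov trajectory. Their proof couples
subsequences of the data to independent samples. We give a one-page proof of
their theorem, with better constants, that works on the observed trajectories
alone. Averaging out the regression noise leaves a bounded function of a
single transition, to which the definition of mixing applies directly. The
resulting error is the same for every candidate velocity, so it stays outside
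the union bound. The tools are conditioning, Jensen's inequality, and Markov's
inequality. A short addition removes the mixing time from the error bound and
covers arbitrarily slow mixing.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Flow matching learns to transport one distribution to another by fitting a
velocity field with least squares \citep{lipman2023flow,liu2023flow}.
\citet{kumar2026conditional} use a conditional version to transport the
transitions of one Markov process to those of another. The training set
consists of $m$ consecutive transitions of each process, so the regression
samples are dependent.

Their main statistical result concerns a finite class $\V$ that contains the
true velocity. Let $\nu$ be the sub-Gaussian parameter of the noise and
$\kappa=C_{4\to2}^4\geq1$ the fourth-moment constant of the class, both defined
in Section~\ref{sec:setup}. For $\delta\in(0,1)$, let $K=\tmix(\delta/(3m))$ be
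the mixing time at tolerance $\delta/(3m)$, and let $L=\log(6K|\V|/\delta)$.
\citet[Theorem~1]{kumar2026conditional} prove that the squared error
$R(\widehat{\vv})$ of the least-squares velocity satisfies
\begin{equation}
 m\geq128\kappa KL
 \quad\Longrightarrow\quad
 \Pp\left(R(\widehat{\vv})\leq128\kappa\nu^2\frac{KL}{m}\right)\geq1-\delta.
 \label{eq:source}
\end{equation}
The proof builds independent copies of the data, one observation at a time, by
conditional maximal coupling. It analyzes the copies and then transfers the
conclusion back. There is a natural reason for this detour. Mixing controls
expectations of bounded functions, whereas a Chernoff bound here involves the
exponential of an unbounded loss. This leads us to ask:

\textit{Can \eqref{eq:source} be derived \textbf{directly} from the definition
of mixing, with no reduction to independent data?}

\paragraph{Our approach.}
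We use the noise assumption first and mixing second. By the Markov property,
the noise can be averaged out conditionally on the whole past. This replaces
the unbounded exponential by a function with values in $[0,1]$. Given the
history $K$ steps earlier, the mean of that function exceeds its stationary
mean by at most a total-variation distance $D_i$, which we subtract in the
exponent of the Chernoff bound. The variables $D_i$ have mean at most the
mixing coefficient and do not depend on the candidate. One use of Markov's
inequality therefore controls them for the entire class.

\subsection{Our results}

\textbf{A direct proof.}
Theorem~\ref{thm:tail} is a tail bound for $R(\widehat{\vv})$ that holds at
every lag and sample size. One substitution gives Corollary~\ref{cor:source},
which is \eqref{eq:source} with $4\kappa$ replacing $128\kappa$ in the
hypothesis and $32$ replacing $128\kappa$ in the conclusion.
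Appendix~\ref{app:main} contains the whole proof, which relies on no result of
\citet{kumar2026conditional} and on no theorem about mixing sequences.

\textbf{An error bound free of the mixing time.}
Under the same assumptions, Theorem~\ref{thm:free} shows that error at most
$\epsilon$ is reached with probability at least $1-\delta$ once
\begin{equation}
 m\geq\max\left\{8\kappa\,\tmix\left(\frac{\delta}{24\kappa}\right),\
 \frac{32\nu^2}{\epsilon}\right\}\log\frac{3|\V|}{\delta}.
 \label{eq:complexity}
\end{equation}
Here the mixing time does not multiply $1/\epsilon$, and its tolerance does
not shrink with $m$. This extension is not needed to prove \eqref{eq:source}.

\subsection{Related work}

The only earlier proof of \eqref{eq:source} that we know is in
\citet[Appendix~A.2]{kumar2026conditional}. We keep its sub-Gaussian
calculation, its use of Jensen's inequality over flow time, and its grouping
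of indices modulo $K$. Reduction to independent data, by the coupling of
\citet{berbee1979random} or the blocks of \citet{yu1994rates}, is the usual
route for regression with mixing samples
\citep{roy2021dependent,ziemann2024sharp,brock2026fast}.

Our treatment of dependence is closest to that of
\citet{agarwal2013generalization}, who build on \citet{duchi2012ergodic}. They
analyze online learning through interleaved martingales and bound the bias of
each lagged conditional mean by total variation.
\citet{abeles2024generalization} use lagged conditioning for PAC-Bayesian
bounds. These two generalization analyses concern bounded losses. We apply the
idea inside an exponential moment after the noise has been removed, which
permits an unbounded loss and keeps the $1/m$ rate.

The convexity step in Lemma~\ref{lem:chernoff} goes back to
\citet[Section~5]{hoeffding1963probability}. Bounding a lower tail through
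$e^{-x}\leq1-x+x^2/2$ is also standard \citep{maurer2003bound}.
Theorem~\ref{thm:free} treats the noise term and the quadratic term
separately, following \citet{mendelson2015learning} and, for martingale noise,
\citet{simchowitz2018learning} and \citet{ziemann2022learning}.
Appendix~\ref{app:comparison} gives a more detailed comparison.

\section{Preliminaries and notation}\label{sec:preliminaries}

\paragraph{Notation.}
Bold letters denote vectors, $\norm{\cdot}$ is the Euclidean norm, and
$\sum_i$ runs over $0\leq i<m$. For probability measures $\mu$ and $\pi$, put
$\norm{\mu-\pi}_{\TV}=\sup_B|\mu(B)-\pi(B)|$. If $\varphi$ is measurable with
values in $[0,1]$, then taking $B=\{\varphi>u\}$ and integrating over
$u\in[0,1]$ gives
\begin{equation}
 \int\varphi\dd\mu\leq\int\varphi\dd\pi+\norm{\mu-\pi}_{\TV}.
 \label{eq:tv}
\end{equation}

\paragraph{Mixing.}
For a stationary Markov process $(\vo_i)_{i\geq0}$ with marginal law $\pi_O$,
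define
\begin{equation}
 \beta_\ell=\E\norm{\Law(\vo_\ell\mid\vo_0)-\pi_O}_{\TV},
 \qquad
 \tmix(\alpha)=\min\{\ell\geq1:\beta_\ell\leq\alpha\}.
 \label{eq:mixing}
\end{equation}
We set $\min\emptyset=\infty$. Each sample-size condition below forces the
mixing time in it to be finite.

\section{Problem and model}\label{sec:setup}

We work in the setting of \citet[Model~2 and
Assumptions~2--3]{kumar2026conditional}.

\begin{model}[Stationary training trajectories]\label{model:training}
The source $(\vx_i)_{i\geq0}$ and the target $(\vy_i)_{i\geq0}$ are stationary,
time-homogeneous Markov processes on $\R^d$, independent of each other. The
data are the pairs $\vs_i=(\vx_i,\vy_i)$ for $0\leq i\leq m$.
\end{model}

By independence, $(\vs_i)$ is a stationary Markov process. Hence so is the
sequence of transitions $\vo_i=(\vs_i,\vs_{i+1})$. From now on, $\pi_O$,
$\beta_\ell$, and $\tmix$ refer to this sequence.

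\paragraph{Regression problem.}
At flow time $t\in[0,1]$, transition $i$ supplies the input and response
\begin{equation*}
 \vh_i(t)=\bigl(t,\ (1-t)\vx_{i+1}+t\vy_{i+1},\ \vs_i\bigr),
 \qquad
 \vr_i=\vy_{i+1}-\vx_{i+1}.
\end{equation*}
Whenever $t$ appears as a free variable inside an expectation, it is uniform
on $[0,1]$ and independent of the data. The true velocity is given by
$\vv^\star(\vh_i(t))=\E[\vr_i\mid\vh_i(t)]$, and the noise is
$\vxi_i(t)=\vv^\star(\vh_i(t))-\vr_i$. For a measurable candidate $\vv$, write
\begin{equation*}
 \vg_i(t)=\vv(\vh_i(t))-\vv^\star(\vh_i(t)),
 \qquad
 R(\vv)=\E\norm{\vg_i(t)}^2.
\end{equation*}
By stationarity, neither $\vv^\star$ nor $R$ nor the assumptions below depend
on $i$. Given a finite class $\V$ of candidates, the estimator
$\widehat{\vv}$ is any minimizer over $\V$ of
\begin{equation*}
 \widehat L(\vv)=\frac1m\sum_i\int_0^1\norm{\vv(\vh_i(t))-\vr_i}^2\dd t.
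\end{equation*}

\begin{assumption}[Conditional sub-Gaussian noise]\label{ass:noise}
For some $\nu\geq0$, the conditional law of the noise given the input almost
surely satisfies
\begin{equation*}
 \E\bigl[e^{\ip{\va}{\vxi_i(t)}}\mid\vh_i(t)\bigr]
 \leq e^{\nu^2\norm{\va}^2/2}
 \qquad\text{for all }\va\in\R^d.
\end{equation*}
\end{assumption}

\begin{assumption}[Realizability and fourth moments]\label{ass:class}
We have $\vv^\star\in\V$. For some $\kappa=C_{4\to2}^4\geq1$, every
$\vv\in\V$ satisfies $\E\norm{\vg_i(t)}^4\leq\kappa R(\vv)^2<\infty$.
\end{assumption}

Both $\vxi_i(t)$ and $\vg_i(t)$ then have finite second moments, so all
empirical losses are almost surely finite.

\section{Main results}\label{sec:results}

We first state a tail bound and specialize it to \eqref{eq:source}. We then
give the refinement behind \eqref{eq:complexity}.

\subsection{Velocity estimation without coupling}

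The first term of the next bound comes from a union bound over candidates.
The second is the cost of imperfect mixing, and it is incurred only once.

\begin{theorem}[Tail bound for the velocity error]\label{thm:tail}
Under Model~\ref{model:training} and Assumptions~\ref{ass:noise}
and~\ref{ass:class}, for all integers $m,K\geq1$ and all
$0<\eta\leq1/(4\kappa)$,
\begin{equation}
 \Pp\bigl(R(\widehat{\vv})>32\nu^2\eta\bigr)
 \leq|\V|e^{-m\eta/K}+\frac{\beta_K}{\eta}.
 \label{eq:tail}
\end{equation}
\end{theorem}

Choosing $\eta=KL/m$ recovers the theorem of \citet{kumar2026conditional}.

\begin{corollary}[Velocity estimation from dependent trajectories]
\label{cor:source}
In the setting of Theorem~\ref{thm:tail}, let $\delta\in(0,1)$,
$K=\tmix(\delta/(3m))$, and $L=\log(6K|\V|/\delta)$. If $m\geq4\kappa KL$,
then $R(\widehat{\vv})\leq32\nu^2KL/m$ with probability at least $1-\delta$.
In particular, \eqref{eq:source} holds.
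\end{corollary}

The proof rests on one chain of inequalities. Take a candidate with
$R(\vv)>32\nu^2\eta$, let $A_i$ be its excess loss on transition $i$, and put
$\lambda=8\eta/R(\vv)$. Let $\F_{i-K}$ be the history through transition
$i-K$. For a function $W_i\in[0,1]$ of $\vo_i$, we show that
\begin{equation*}
 \E[e^{-\lambda A_i}\mid\F_{i-K}]
 \ \overset{\text{noise}}{\leq}\ \E[W_i\mid\F_{i-K}]
 \ \overset{\text{mixing}}{\leq}\ \E W_i+D_i
 \ \overset{\text{moments}}{\leq}\ e^{D_i-2\eta}.
\end{equation*}
A Chernoff bound then makes $\sum_iA_i\leq0$ exponentially unlikely unless
$\sum_iD_i>m\eta$. Appendix~\ref{app:main} carries out these steps.

\subsection{Removing the mixing time from the error}

The noise step uses no mixing and is valid at lag one. Giving it a separate
Chernoff bound confines the mixing time to the sample-size condition.

\begin{theorem}[Error bound free of the mixing time]\label{thm:free}
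In the setting of Theorem~\ref{thm:tail}, let $\delta\in(0,1)$,
$K_0=\tmix(\delta/(24\kappa))$, and $L_0=\log(3|\V|/\delta)$. If
$m\geq8\kappa K_0L_0$, then $R(\widehat{\vv})\leq32\nu^2L_0/m$ with
probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Slow mixing]
The hypothesis of \eqref{eq:source} forces $K\beta_K\leq m\beta_K<1$. It
therefore fails for every $m$ if $\beta_\ell\geq1/\ell$ for all $\ell$.
Theorem~\ref{thm:free} applies to all large $m$ as soon as $\beta_\ell\to0$.
Some dependence of the sample size on the mixing time must remain, by the
lower bound of \citet[Proposition~3]{kumar2026conditional}.
\end{remark}

\section{Conclusion}

The velocity estimation theorem of \citet{kumar2026conditional} needs no
independent copies of the data. After the noise is averaged out, dependence
enters through a single sum of total-variation distances shared by all
candidates. The same estimates give error of order
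$\nu^2\log(3|\V|/\delta)/m$ beyond a sample-size threshold. We have not
determined the optimal dependence of that threshold on $\kappa$ and $\delta$.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Dependent velocity estimation}\label{app:main}

Let $\F_i=\sigma(\vo_0,\ldots,\vo_i)$, with $\F_i$ trivial for $i<0$. We use
the Chernoff bound in the following form.

\begin{lemma}[Chernoff bound at lag $K$]\label{lem:chernoff}
Suppose $X_i$ is $\F_i$-measurable and $\E[e^{X_i}\mid\F_{i-K}]\leq1$ for
$0\leq i<m$. Then $\Pp(\sum_iX_i\geq u)\leq e^{-u/K}$ for every $u$.
\end{lemma}

\begin{proof}
For $0\leq a<K$, let $S_a$ be the sum of the $X_i$ with $i\equiv a\pmod K$.
Removing its terms from last to first by conditioning gives
$\E e^{S_a}\leq1$. By convexity,
$\E e^{\sum_iX_i/K}\leq K^{-1}\sum_a\E e^{S_a}\leq1$. Now apply Markov's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
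Define the $\F_{i-K}$-measurable variables
\begin{equation*}
 D_i=\norm{\Law(\vo_i\mid\F_{i-K})-\pi_O}_{\TV}.
\end{equation*}
For $i<K$ we have $D_i=0$. For $i\geq K$, the Markov property and
stationarity give $\E D_i=\beta_K$.

Fix $\vv\in\V$ with $R=R(\vv)>32\nu^2\eta$, and put $\lambda=8\eta/R$, so that
$4\lambda\nu^2\leq1$. Set
\begin{equation*}
 \Delta_i(t)=\norm{\vg_i(t)}^2+2\ip{\vg_i(t)}{\vxi_i(t)},\qquad
 A_i=\int_0^1\Delta_i(t)\dd t,\qquad
 W_i=\int_0^1e^{-4\eta\norm{\vg_i(t)}^2/R}\dd t.
\end{equation*}
Expanding the square shows that
$\sum_iA_i=m(\widehat L(\vv)-\widehat L(\vv^\star))$.

We first average out the noise. The vector $\vg_i(t)$ is a function of
$\vh_i(t)$, so Assumption~\ref{ass:noise} with $\va=-2\lambda\vg_i(t)$ gives
\begin{equation}
 \E\bigl[e^{-\lambda\Delta_i(t)}\mid\vh_i(t)\bigr]
 \leq e^{(2\lambda^2\nu^2-\lambda)\norm{\vg_i(t)}^2}
 \leq e^{-\lambda\norm{\vg_i(t)}^2/2}.
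 \label{eq:noise}
\end{equation}
Since $\vs_i$ is part of $\vh_i(t)$, Jensen's inequality in $t$ and
\eqref{eq:noise} yield
$\E[e^{-\lambda A_i}\mid\vs_i]\leq\E[W_i\mid\vs_i]$. Both $A_i$ and $W_i$ are
functions of $\vo_i=(\vs_i,\vs_{i+1})$. By the Markov property, the inequality
also holds given $\sigma(\vs_0,\ldots,\vs_i)$, which contains $\F_{i-K}$. Thus
\begin{equation}
 \E[e^{-\lambda A_i}\mid\F_{i-K}]\leq\E[W_i\mid\F_{i-K}].
 \label{eq:bounded}
\end{equation}

Because $0\leq W_i\leq1$, we can now apply \eqref{eq:tv}. Using next
$e^{-x}\leq1-x+x^2/2$ for $x\geq0$ with Assumption~\ref{ass:class}, and then
$4\kappa\eta\leq1$, we get
\begin{equation}
 \E[W_i\mid\F_{i-K}]
 \leq\E W_i+D_i
 \leq1-4\eta+8\kappa\eta^2+D_i
 \leq1-2\eta+D_i
 \leq e^{D_i-2\eta}.
 \label{eq:drift}
\end{equation}
By \eqref{eq:bounded} and \eqref{eq:drift}, Lemma~\ref{lem:chernoff} applies to
$X_i=2\eta-D_i-\lambda A_i$.

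If $\widehat{\vv}=\vv$, then $\sum_iA_i\leq0$ because $\vv^\star\in\V$.
Therefore
\begin{equation*}
 \Pp\Bigl(\widehat{\vv}=\vv,\ \sum_iD_i\leq m\eta\Bigr)
 \leq\Pp\Bigl(\sum_iX_i\geq m\eta\Bigr)\leq e^{-m\eta/K}.
\end{equation*}
Sum this over the candidates with $R(\vv)>32\nu^2\eta$, and add the bound
$\Pp(\sum_iD_i>m\eta)\leq\beta_K/\eta$ from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Take $\eta=KL/m\leq1/(4\kappa)$. The first term in \eqref{eq:tail} equals
$\delta/(6K)$. Since $KL\geq\log6>1$, the second is at most
$m\beta_K\leq\delta/3$. Finally, \eqref{eq:source} follows from
$4\kappa\leq128\kappa$ and $32\leq128\kappa$.
\end{proof}

\subsection{The error bound free of the mixing time}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We apply Lemma~\ref{lem:chernoff} to \eqref{eq:drift} and \eqref{eq:noise}
separately. Take $K=K_0$ and $\eta=1/(4\kappa)$, and call $\vv\in\V$
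\emph{inaccurate} if $R=R(\vv)>32\nu^2L_0/m$. For such a candidate, define
$D_i,\Delta_i,A_i,W_i$ as above, now put $\lambda=8L_0/(mR)$, and set
\begin{equation*}
 G_i=\int_0^1\norm{\vg_i(t)}^2\dd t,\qquad
 Y_i=2\eta-D_i-\frac{4\eta G_i}{R},\qquad
 Z_i=\lambda\Bigl(\frac{G_i}{2}-A_i\Bigr).
\end{equation*}
Inequality \eqref{eq:drift} holds for every candidate with $R>0$, and Jensen's
inequality gives $e^{-4\eta G_i/R}\leq W_i$. Hence
$\E[e^{Y_i}\mid\F_{i-K}]\leq1$.

Since $4\lambda\nu^2\leq1$, inequality \eqref{eq:noise} holds for the new
$\lambda$ as well. It can be written as
\begin{equation*}
 \E\bigl[e^{\lambda(\norm{\vg_i(t)}^2/2-\Delta_i(t))}\mid\vh_i(t)\bigr]\leq1.
\end{equation*}
As in the derivation of \eqref{eq:bounded}, Jensen's inequality and the Markov
property give $\E[e^{Z_i}\mid\F_{i-1}]\leq1$.

With probability at least $1-\delta$, every inaccurate candidate therefore
satisfies
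\begin{equation*}
 \sum_iY_i<KL_0,\qquad \sum_iZ_i<L_0,\qquad \sum_iD_i\leq\frac{m\eta}{2}.
\end{equation*}
Indeed, by Lemma~\ref{lem:chernoff} at lags $K$ and $1$ and a union bound, each
of the first two conditions fails with probability at most
$|\V|e^{-L_0}=\delta/3$. The third fails with probability at most
$2\beta_K/\eta=8\kappa\beta_K\leq\delta/3$.

The sample-size condition says that $KL_0\leq m\eta/2$. The first and third
inequalities thus give $\sum_iG_i>mR/4$, and the second then gives
\begin{equation*}
 \lambda\sum_iA_i=\frac\lambda2\sum_iG_i-\sum_iZ_i
 >\frac{\lambda mR}{8}-L_0=0.
\end{equation*}
Every inaccurate candidate has larger empirical loss than $\vv^\star$, so none
is a minimizer.
\end{proof}

\section{Further comparisons with prior work}\label{app:comparison}

\subsection{The original proof}

The table lists the steps of \citet[Appendix~A.2]{kumar2026conditional} that
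Appendix~\ref{app:main} removes or replaces. Lemma numbers in the left column
are theirs.

\begin{center}
\small
\begin{tabular}{p{.46\linewidth}p{.46\linewidth}}
\toprule
Original proof & This proof\\
\midrule
Sequential maximal coupling on an enlarged probability space (Lemma~3), and
transfer from the copies to the data (Lemma~5)
& Inequality \eqref{eq:tv} for one observation, and Markov's inequality for
$\sum_iD_i$\\[4pt]
Paley--Zygmund small-ball estimate (Lemma~4), and inversion of the resulting
nonlinear rate function
& The quadratic bound on $e^{-x}$ in \eqref{eq:drift}\\[4pt]
H\"older's inequality with $K$ factors (Lemma~5)
& Convexity of the exponential\\[4pt]
A limiting argument for $\nu=0$
& No separate case, because $\lambda$ is scaled by $1/R(\vv)$ instead of
$1/\nu^2$\\
\bottomrule
\end{tabular}
\end{center}

The first row is the main change. One could instead replace the coupling by
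the block lemma of \citet{yu1994rates}, but that lemma still compares the joint
law of a subsequence with a product law. Either comparison adds $\beta_K$ to
the failure probability for each observation or block replaced, so its cost
grows with $m$. We compare only laws of single observations, and the term
$\beta_K/\eta$ in \eqref{eq:tail} does not involve $m$. This is why
Theorem~\ref{thm:free} can use a fixed tolerance.

\subsection{Statistical error and dependence}

It is known in other settings that mixing need only affect the sample-size
threshold of realizable least squares.
\citet[Theorem~4.1]{ziemann2022learning} prove this in expectation for bounded,
star-shaped classes, measuring dependence by a matrix of worst-case
total-variation distances. \citet[Theorem~3.1]{ziemann2024sharp} allow
$\beta$-mixing data and do not need martingale noise. They require a weakly
sub-Gaussian class and a block length $k$ with $(m/k)\beta_k\leq\delta$. Both
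works cover infinite classes. Theorem~\ref{thm:free} is limited to finite
classes, but it needs only fourth moments of the prediction errors and no rate
of decay for $\beta_\ell$.

\end{document}
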